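# RISK AVERSION VERSUS CONTAMINATION IN THE MEAN–CVaR MODEL WITH MIXED–INTEGER RECOURSE: THE MINIMAX GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex model, the optimal mean–CVaR value with risk-aversion parameter $\rho$ equals the optimal expected loss under the worst $\rho$-contamination from the risk envelope of CVaR. We ask whether this identity survives mixed-integer recourse. The technology matrix is random and bounded, and the right-hand side has a smooth, sufficiently decaying conditional density. The identity fails for every $\rho>0$ with an interior solution at which the recourse cost jumps across its Value at Risk with positive intensity. Suppose that the risk-neutral solution is unique, interior and nondegenerate, with a unique Value at Risk. Then the gap is $\kappa\rho^2+o(\rho^2)$, where $\kappa$ is determined by a Wasserstein barycenter of two-point laws attached to these jumps. If the jumps stay away from the Value at Risk, the gap is zero for all small $\rho$. For pure integer recourse and positive densities, we obtain a complete dichotomy for small $\rho$.

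*Keywords:* mean-CVaR model, mixed-integer value function, contamination techniques, minimax gap, Wasserstein barycenter

*Classification:* 90C15, 90C11, 90C31, 49Q22

## 1. INTRODUCTION

There are two common ways to make a stochastic program more cautious. We can give a weight $\rho$ to the Conditional Value at Risk (CVaR) of the loss, see [16, 18]. Or we can keep the expected loss and give the weight $\rho$ to a stress distribution, as the contamination techniques do, see [9, 10]. For mixed-integer recourse with a random technology matrix, Branda [5] differentiated the local optimal value in both directions. If the risk-neutral solution is unique, his two formulas are related: the derivative in the risk-aversion parameter is the largest contamination derivative over the risk envelope of CVaR. This suggests a question. Is risk aversion the same thing as a well-chosen stress test?

For convex models it is, by the minimax theorem. Liu and Shapiro [13] use this to replace risk-averse problems by risk-neutral ones. Expansions for small risk aversion are known to first order for the value [12], and for the solutions of smooth models [3]. Without convexity a minimax gap may appear, and it equals the benefit of randomizing the decision. Delage, Kuhn and Wiesemann [7] show that this benefit can be positive. Delage and Saif [8] bound it by convex relaxations and compute it for problems with integer first-stage decisions. In [20], integer recourse is listed among the possible sources of a gap. A related failure of pure equilibria occurs in adversarial classification [15]. To our knowledge, neither a criterion for the gap caused by integer recourse nor its size has been given.

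We give both for continuous first-stage decisions, a bounded technology matrix and a smooth conditional density of the right-hand side. The gap is governed by the jumps of the recourse cost that start below its Value at Risk (VaR) and end above it. If such jumps have positive intensity at an interior solution, the gap is positive, however small the localizing neighbourhood is. This happens even when the mean–CVaR objective is smooth and strongly convex.

Near a nondegenerate interior risk-neutral solution with a unique VaR, the gap is $\kappa\rho^2+o(\rho^2)$. The constant $\kappa$ is the value of an optimal transport problem, and the rescaled optimal mixtures of decisions approach Wasserstein barycenters in the sense of Agueh and Carlier [1]. Conversely, if the jumps avoid a neighbourhood of VaR, one stress distribution reproduces the risk-averse value exactly for each small $\rho$. For pure integer recourse it suffices that no jump passes strictly across VaR.

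Section 2 introduces the model and computes the effect of mixing nearby decisions. Section 3 contains the three main theorems, followed by examples. In one example, evaluating $\kappa$ contains the partition problem. In another, the optimal mixture spreads over a sphere.

## 2. MEAN–CVaR MODEL AND MIXTURES OF DECISIONS

### 2.1. Mean–CVaR model

Let $(h,T)\in\mathbb R^s\times\mathbb R^{s\times n}$ have distribution $\mu$. The loss of a decision $x\in\mathbb R^n$ is
$$Z(x)=c^\top x+\Phi(h-Tx),$$
where
$$\Phi(z)=\min\{q^\top y+q'^\top y':\ Wy+W'y'=z,\ y\in\mathbb Z_+^m,\ y'\in\mathbb R_+^{m'}\}$$
and $q,q'\ge0$, as in [5]. We speak of *pure integer recourse* if $q'=0$. Decisions lie in a nonempty compact set $K$. In the local setting of [5], $K=X\cap\operatorname{cl}V$ with $X$ closed and $V$ bounded and open. The following assumptions hold throughout.

**(A1)** The matrices $W,W'$ are rational, and $W\mathbb Z_+^m+W'\mathbb R_+^{m'}=\mathbb R^s$.

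**(A2)** $\|T\|\le M$ almost surely. Given $T$, the vector $h$ has a density $p(h|T)$ that is $C^2$ in $h$. The density and its $h$-derivatives of order at most two are bounded by a constant multiple of $(1+|h|)^{-s-2}$.

For instance, $h$ may be nondegenerate normal and independent of $T$. Under (A1), the minimum defining $\Phi$ is attained, and there are $\beta,\gamma$ with
$$|\Phi(z)-\Phi(z')|\le\beta|z-z'|+\gamma\qquad(z,z'\in\mathbb R^s), \tag{1}$$
see [4, 17]. The letter $C$ denotes constants that depend only on the model.

Fix $\alpha\in(0,1)$ and put $R_\rho=(1-\rho)\mathrm E_\mu+\rho\,\mathrm{CVaR}_\alpha$. Define
$$Q(x)=\mathrm E_\mu Z(x),\qquad F(\eta,x)=c^\top x+\eta+\frac{\mathrm E_\mu[\Phi(h-Tx)-\eta]^+}{1-\alpha},$$
$$f(\eta,x;\rho)=(1-\rho)Q(x)+\rho F(\eta,x).$$
By the minimization formula of [16], the optimal value is
$$\varphi(\rho)=\min_{x\in K}R_\rho(Z(x))=\min_{\eta\in\mathbb R,\ x\in K}f(\eta,x;\rho).$$
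The minimizers of $F(\cdot,x)$ are the $\alpha$-quantiles of the recourse cost $\Phi(h-Tx)$.

Substitute $z=h-Tx$ in the integrals and use (1) and (A2). This shows that $Q$ and $F$ are $C^2$ in $x$, with derivatives jointly continuous in $(\eta,x)$.

### 2.2. Mixed–integer value function

The following estimates rest on the standard polyhedral structure of $\Phi$, cf. [4, 17].

**Proposition 2.1.** There are a constant $L$ and a set $\mathcal H$ of hyperplanes with the properties below. The set $\mathcal H$ consists of finitely many families of equidistant parallel hyperplanes, with distinct directions.

(i) $\Phi$ is $L$-Lipschitz on each *cell*, that is, on each component of the complement of $\bigcup\mathcal H$. For pure integer recourse it is constant on each cell.

(ii) For $0<r\le1$, let $N_j(r)$ be the set of $z$ for which the closed ball $B(z,r)$ meets at least $j$ hyperplanes of $\mathcal H$. Let $N_0(\eta,r)$ be the set of $z\notin N_1(r)$ such that $\Phi$ is not constant on $B(z,r)$ and $|\Phi(z)-\eta|\le Lr$. For all $x\in K$ and $\eta\in\mathbb R$, conditionally on $T$, the point $h-Tx$ lies in $N_0(\eta,r)\cup N_1(r)$ with probability at most $Cr$. It lies in $N_2(r)$ with probability at most $Cr^2$.

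(iii) $\mathrm E_\mu|\Phi(h-Tx)-\Phi(h-Tx')|\le C|x-x'|$ for $x,x'\in K$.

*Proof.* Write
$$\Phi(z)=\min_{y\in\mathbb Z_+^m}\{q^\top y+\Phi_c(z-Wy)\}, \tag{2}$$
where $\Phi_c$ is the value function of the continuous variables. Its domain is the rational cone $W'\mathbb R_+^{m'}$, which has interior points by (A1). On this cone, $\Phi_c$ is a maximum of finitely many linear functions, hence $L$-Lipschitz for some $L$.

If $a$ is a rational facet normal of the cone, then $a^\top W\mathbb Z^m$ is a discrete group. So the boundaries of all translates of the cone by vectors $Wy$ are covered by a set $\mathcal H$ of the required form. On a cell, the set of $y$ feasible in (2) does not change. This gives (i).

For (ii), it suffices by (A2) to bound the volume of each set inside a unit cube, uniformly in the cube. For $N_1$ and $N_2$ the bounds follow from the form of $\mathcal H$.

For $N_0$ we use the proximity theorem [6, Theorem 1 and Remark 1], see also [14]. It states that, for a solvable mixed-integer program with a rational matrix, every optimal solution of the linear relaxation lies within a fixed distance of an optimal solution of the program. The distance depends only on the matrix.

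The relaxation has an optimal basic solution, which is the value at $z$ of one of finitely many linear maps. Hence, on any cube of side 3, only a bounded number of vectors $y$ is needed in (2). A bounded number of hyperplanes therefore cuts this cube into regions on which $\Phi$ is affine, with gradients from a fixed finite set. Consider a point of $N_0(\eta,r)$ in the central unit cube. Either it is within $r$ of one of these hyperplanes, or it lies in a region with nonzero gradient, where the condition $|\Phi-\eta|\le Lr$ defines a slab of width $O(r)$. This proves (ii).

For (iii), put $r=M|x-x'|$. If $r\le1$, use (i) outside $N_1(r)$ and (1) inside it. If $r>1$, use (1). □

Let $\Sigma$ be the set of points lying on exactly one hyperplane of $\mathcal H$, with surface measure $\sigma$ (counting measure if $s=1$). At $z\in\Sigma$, the function $\Phi$ has two one-sided limits $\Phi^-(z)\le\Phi^+(z)$, which differ by at most $\gamma$. Let $e(z)$ be the unit normal pointing to the side of $\Phi^+$. If $\Phi^-(z)<\eta<\Phi^+(z)$, put
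$$g=-\frac{\Phi^+(z)-\Phi^-(z)}{1-\alpha}\,T^\top e(z),\qquad \theta=\frac{\eta-\Phi^-(z)}{\Phi^+(z)-\Phi^-(z)} .$$
Thus $g$ records the size of the jump and its direction in the decision space, and $\theta$ records where the level $\eta$ cuts it.

The *crossing measure* $\Lambda_{\eta,x}$ is the image under $(z,T)\mapsto(g,\theta)$ of
$$p(z+Tx|T)\,\sigma(dz)\,\mu(dT),$$
restricted to the set where $\Phi^-(z)<\eta<\Phi^+(z)$ and $g\ne0$. Its total mass and the vectors $g$ are bounded uniformly in $\eta\in\mathbb R$ and $x\in K$.

### 2.3. Mixtures of decisions

A *mixture* is a $K$-valued random vector $\mathbf x$ on an auxiliary probability space. Probability and expectation on that space are denoted by $\mathrm P$ and $\mathrm E$, without a subscript. The loss of the mixture is the scenario-wise average $\mathrm EZ(\mathbf x)$. This is the loss per unit of a firm whose identical units face the same scenario but may take different decisions.

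Put
$$J(\eta,\mathbf x)=\frac1{1-\alpha}\,\mathrm E_\mu\min\big\{\mathrm E[\Phi(h-T\mathbf x)-\eta]^+,\ \mathrm E[\eta-\Phi(h-T\mathbf x)]^+\big\}.$$
For any integrable $Y$ we have $\mathrm E[Y]^+-[\mathrm EY]^+=\min\{\mathrm E[Y]^+,\mathrm E[-Y]^+\}$. Hence
$$R_\rho(\mathrm EZ(\mathbf x))=\min_\eta\big\{\mathrm Ef(\eta,\mathbf x;\rho)-\rho J(\eta,\mathbf x)\big\}. \tag{3}$$
Note that $J=0$ if $\mathbf x$ is deterministic.

For an integrable real random variable $Y$ and $\theta\in(0,1)$, define
$$D_\theta(Y)=\int_{\mathbb R}\min\{(1-\theta)\mathrm P(Y>y),\ \theta\,\mathrm P(Y\le y)\}\,dy .$$
Hoeffding's covariance identity gives
$$D_\theta(Y)=\max\mathrm E[(B-\theta)Y], \tag{4}$$
where the maximum runs over couplings of $Y$ with a Bernoulli variable $B$ of mean $\theta$. The comonotone coupling attains it.

For an integrable random vector $U$ in $\mathbb R^n$, let
$$\Gamma_{\eta,x}(U)=\int D_\theta(g^\top U)\,\Lambda_{\eta,x}(dg,d\theta).$$
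This functional is positively homogeneous and is unchanged when a constant is added to $U$. Proposition 2.1(iii) and (4) yield
$$|J(\eta,\mathbf x)-J(\eta,\mathbf x')|\le C\,\mathrm E|\mathbf x-\mathbf x'|,\qquad|\Gamma_{\eta,x}(U)-\Gamma_{\eta,x}(U')|\le C\,\mathrm E|U-U'|. \tag{5}$$

**Proposition 2.2.** The function $\eta\mapsto\Gamma_{\eta,x}(U)$ is continuous. There is $\delta_0>0$ such that, if $x\in K$, $x+U\in K$ and $|U|\le\delta\le\delta_0$, then
$$|J(\eta,x+U)-\Gamma_{\eta,x}(U)|\le C\delta^2\qquad\text{for all }\eta\in\mathbb R .$$

*Proof.* For $z'\in\Sigma$ and $\tau\in\mathbb R$, put $P_\tau=\mathrm P(\tau-e(z')^\top TU>0)$ and
$$m_0(z',\tau)=\min\big\{[\Phi^+(z')-\eta]^+P_\tau,\ [\eta-\Phi^-(z')]^+(1-P_\tau)\big\}.$$
This vanishes unless $\Phi^-(z')<\eta<\Phi^+(z')$, and it is at most $\gamma\min\{P_\tau,1-P_\tau\}$. By the definitions,
$$(1-\alpha)\Gamma_{\eta,x}(U)=\iint_{\Sigma}\int_{\mathbb R}m_0(z',\tau)\,d\tau\;p(z'+Tx|T)\,\sigma(dz')\,\mu(dT). \tag{6}$$
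Continuity in $\eta$ follows by dominated convergence.

Now condition on $T$, and put $r=M\delta$ and $z=h-Tx$. Let $m(z)$ be the minimum in the definition of $J(\eta,x+U)$. It is bounded by the oscillation of $\Phi$ on $B(z,r)$. We distinguish three cases.

If $z\notin N_1(r)$, then $m(z)=0$ unless $\Phi-\eta$ takes both signs on the ball. In that event $z\in N_0(\eta,r)$ and $m(z)\le2Lr$. These points contribute $O(r^2)$.

If $z\in N_2(r)$, then $m(z)\le2\beta r+\gamma$. These points also contribute $O(r^2)$.

Otherwise the ball meets exactly one hyperplane, and $z=z'+\tau e(z')$ with $z'\in\Sigma$ and $|\tau|\le r$. On the two open parts of the ball, $\Phi$ is within $2Lr$ of $\Phi^+(z')$ and $\Phi^-(z')$ respectively. For all but countably many $\tau$, the point $z-TU$ avoids the hyperplane almost surely. It lies on the side of $\Phi^+$ with probability $P_\tau$. Therefore
$$|m(z)-m_0(z',\tau)|\le2Lr .$$
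Since $N_1(r)$ has probability $O(r)$, replacing $m$ by $m_0$ costs $O(r^2)$.

Next, integrate $m_0$ over the whole slab $|\tau|\le r$ around each hyperplane. This adds only points of $N_2(r)$, each a bounded number of times, and costs another $O(r^2)$. By (A2), replacing the density at $z$ by the density at $z'$ costs $O(r^2)$ as well. Since $m_0=0$ for $|\tau|>r$, averaging over $T$ gives (6). □

## 3. CONTAMINATION TECHNIQUES AND THE MINIMAX GAP

### 3.1. Contamination from the risk envelope

The risk envelope of CVaR is the set $\mathcal N$ of probability measures $\nu\le\mu/(1-\alpha)$. The dual representation of CVaR reads
$$R_\rho(Z)=\max_{\nu\in\mathcal N}\mathrm E_{(1-\rho)\mu+\rho\nu}Z .$$
Thus every contaminated risk-neutral problem with $\nu\in\mathcal N$ gives a lower bound for $\varphi(\rho)$. The best such bound and the *gap* are
$$\psi(\rho)=\sup_{\nu\in\mathcal N}\ \min_{x\in K}\ \mathrm E_{(1-\rho)\mu+\rho\nu}Z(x),\qquad G(\rho)=\varphi(\rho)-\psi(\rho)\ge0 .$$

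We first record the usual link with randomization, cf. [7, 8].

**Proposition 3.1.** We have $\psi(\rho)=\min_{\mathbf x}R_\rho(\mathrm EZ(\mathbf x))$, where $\mathbf x$ runs over mixtures. Both this minimum and the supremum defining $\psi$ are attained.

*Proof.* The laws on $K$ form a weakly compact convex set. The densities $d\nu/d\mu$ form a weak* compact convex subset of $L^\infty(\mu)$. The contaminated expected loss of a mixture is affine in each of these two arguments. It is separately continuous by Proposition 2.1(iii). Sion's minimax theorem [19] applies. □

**Theorem 3.2.** Assume (A1) and (A2), and let $\rho\in(0,1]$. Suppose that $(\eta,x)$ minimizes $f(\cdot,\cdot;\rho)$, that $x\in\operatorname{int}K$, and that $\Lambda_{\eta,x}\ne0$. Then $G(\rho)>0$. More precisely, there are $u\in\mathbb R^n$ and $a>0$ such that, as $\delta\to0_+$,
$$R_\rho\big(\tfrac12Z(x+\delta u)+\tfrac12Z(x-\delta u)\big)\le\varphi(\rho)-a\rho\delta+O(\delta^2).$$

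*Proof.* Let $U=\pm u$ with equal probabilities. Then
$$a:=\Gamma_{\eta,x}(U)=\int\min\{\theta,1-\theta\}\,|g^\top u|\,d\Lambda_{\eta,x}.$$
Since $\Lambda_{\eta,x}\neq0$, this is positive for some coordinate vector $u$. Smoothness of $f$ in $x$ gives $\mathrm Ef(\eta,x+\delta U;\rho)=\varphi(\rho)+O(\delta^2)$. Now apply (3) and Propositions 2.2 and 3.1. □

Under these assumptions, two identical units should take different decisions. Splitting gains to first order in $\delta$ and loses only to second order. In particular, shrinking the neighbourhood $V$ never closes the gap.

### 3.2. Second-order expansion of the gap

We add a nondegeneracy assumption on the risk-neutral problem.

**(A3)** $Q$ has a unique minimizer $x_0$ on $K$. It lies in $\operatorname{int}K$, and $H=\nabla^2Q(x_0)$ is positive definite. The $\alpha$-quantile $\eta_0$ of $\Phi(h-Tx_0)$ is unique.

Write $\Lambda=\Lambda_{\eta_0,x_0}$, $\Gamma=\Gamma_{\eta_0,x_0}$ and $b=\nabla_xF(\eta_0,x_0)$. Define
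$$\kappa=\sup_{\mathrm E|U|^2<\infty}\big\{\Gamma(U)-\tfrac12\mathrm E\,U^\top HU\big\}. \tag{7}$$

**Theorem 3.3.** Assume (A1)–(A3). As $\rho\to0_+$,
$$\varphi(\rho)=Q(x_0)+\rho\big(F(\eta_0,x_0)-Q(x_0)\big)-\tfrac12\rho^2\,b^\top H^{-1}b+o(\rho^2),$$
$$G(\rho)=\kappa\rho^2+o(\rho^2).$$
Moreover, the following statements hold.

(i) $\kappa>0$ if and only if $\Lambda\ne0$.

(ii) We have
$$\kappa=\tfrac12\max_B\ \mathrm E\,\Xi_B^\top H^{-1}\Xi_B,\qquad \Xi_B=\int g\,(B_{g,\theta}-\theta)\,\Lambda(dg,d\theta). \tag{8}$$
Here $B$ runs over jointly measurable families of Bernoulli variables with $\mathrm EB_{g,\theta}=\theta$ and arbitrary dependence.

(iii) Write optimal mixtures in the form $x_0-\rho H^{-1}b+\rho U_\rho$. Then the laws of $U_\rho$ are tight as $\rho\to0_+$, and every weak limit point attains the supremum in (7).

(iv) Suppose that $\Lambda$ has mass $\ell>0$. Let $\pi_{g,\theta}$ be the two-point law of $\ell H^{-1}g(B_{g,\theta}-\theta)$. Then the maximizing laws in (7) are exactly the minimizers of
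$$\pi\mapsto\int\mathcal W_2^2(\pi,\pi_{g,\theta})\,\Lambda(dg,d\theta),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance for the norm $(u^\top Hu)^{1/2}$.

*Proof.* By (3) and Proposition 3.1, $\psi(\rho)$ is the minimum of $\mathrm Ef-\rho J$ over $\eta$ and $\mathbf x$. Substitute $\mathbf x=x_0+\rho U$, subtract $f(\eta_0,x_0;\rho)$ and divide by $\rho^2$. The result is
$$\begin{aligned}I_\rho(\eta,U)={}&(1-\rho)\frac{\mathrm EQ(\mathbf x)-Q(x_0)}{\rho^2}+\frac{\mathrm EF(\eta,\mathbf x)-F(\eta,x_0)}{\rho}\\&+\frac{F(\eta,x_0)-F(\eta_0,x_0)}{\rho}-\frac{J(\eta,\mathbf x)}{\rho}.\end{aligned} \tag{9}$$
We show that $\min I_\rho$ converges to the minimum of
$$I(U)=\tfrac12\mathrm E\,U^\top HU+b^\top\mathrm EU-\Gamma(U).$$

*Compactness.* Let $(\eta_\rho,U^\rho)$ minimize $I_\rho$. Its value is at most $I_\rho(\eta_0,0)=0$. By (A3) and compactness of $K$, there is $c_0>0$ such that $Q(x)-Q(x_0)\ge c_0|x-x_0|^2$ on $K$. The second and fourth terms of (9) are at most $C\,\mathrm E|U^\rho|$ in absolute value, by Proposition 2.1(iii) and (5). The third term is nonnegative. Hence, for $\rho\le1/2$,
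$$\mathrm E|U^\rho|^2\le C,\qquad F(\eta_\rho,x_0)-F(\eta_0,x_0)\le C\rho .$$
The convex function $F(\cdot,x_0)$ has the unique minimizer $\eta_0$, so $\eta_\rho\to\eta_0$.

*Lower bound.* Take a sequence $\rho\to0$ along which $U^\rho$ converges in law to some $U$. By Skorokhod's representation we may assume almost sure convergence. The bound on second moments then gives $\mathrm E|U^\rho-U|\to0$.

By Fatou's lemma, the lower limit of the first term of (9) is at least $\frac12\mathrm E\,U^\top HU$. By Taylor's formula, the second term tends to $b^\top\mathrm EU$. The third term is nonnegative.

For the fourth term, replace $U^\rho$ by zero where $|U^\rho|>\rho^{-1/3}$. This changes it by at most $C\rho^{1/3}$ in $L^1$. Proposition 2.2 with $\delta=\rho^{2/3}$, together with (5) and homogeneity, gives
$$\big|\rho^{-1}J(\eta_\rho,x_0+\rho U^\rho)-\Gamma_{\eta_\rho,x_0}(U^\rho)\big|\le C\rho^{1/3}.$$
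By (5) and continuity in $\eta$, we have $\Gamma_{\eta_\rho,x_0}(U^\rho)\to\Gamma(U)$. Thus $\liminf\min I_\rho\ge I(U)$ along the sequence.

*Upper bound.* If $U$ is bounded, then $x_0+\rho U\in K$ for small $\rho$. Taylor's formula and Proposition 2.2 give $I_\rho(\eta_0,U)\to I(U)$. Bounded vectors are dense in $L^2$, and $I$ is continuous there. Hence $\limsup\min I_\rho\le\inf I$.

It follows that $\min I_\rho\to\inf I$, and that every limit point of $U^\rho$ minimizes $I$. Since $\Gamma$ is translation invariant,
$$I(U-H^{-1}b)=-\tfrac12b^\top H^{-1}b-\big\{\Gamma(U)-\tfrac12\mathrm E\,U^\top HU\big\}.$$
Therefore $\min I=-\frac12b^\top H^{-1}b-\kappa$, and (iii) holds.

The same argument, restricted to deterministic $U$, applies to $\varphi$. There $J=\Gamma=0$, and the limit is $-\frac12b^\top H^{-1}b$. Subtracting the two expansions gives $G(\rho)=\kappa\rho^2+o(\rho^2)$.

(i) If $\Lambda=0$, then $\Gamma=0$ and $\kappa=0$. Otherwise $\Gamma(U)>0$ for the two-point vector $U$ used in Theorem 3.2. A small multiple of $U$ makes the expression in (7) positive.

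(ii) Given $B$, take $U=H^{-1}\Xi_B$. By (4), $\Gamma(U)\ge\mathrm E\,U^\top\Xi_B$, so $\kappa\ge\frac12\mathrm E\,\Xi_B^\top H^{-1}\Xi_B$.

Conversely, let $U$ attain (7). Using one additional independent uniform variable, let $v_g$ be the randomized probability integral transform of $g^\top U$. It is uniform on $[0,1]$, comonotone with $g^\top U$, and jointly measurable. For $B_{g,\theta}=\mathbf 1\{v_g>1-\theta\}$, formula (4) gives $\Gamma(U)=\mathrm E\,U^\top\Xi_B$. Hence
$$\kappa=\mathrm E\big[U^\top\Xi_B-\tfrac12U^\top HU\big]\le\tfrac12\mathrm E\,\Xi_B^\top H^{-1}\Xi_B .$$

(iv) If $U$ has law $\pi$, expanding the square and using (4) gives
$$\mathcal W_2^2(\pi,\pi_{g,\theta})=\mathrm E\,U^\top HU-2\ell D_\theta(g^\top U)+\ell^2\theta(1-\theta)\,g^\top H^{-1}g .$$
The integral with respect to $\Lambda$ equals $-2\ell\{\Gamma(U)-\frac12\mathrm E\,U^\top HU\}$ plus a constant. □

The passage from (8) to (iv) is an instance of the correspondence between multi-marginal transport and barycenters, see [1].

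**Remark 3.4.** For $n=1$, formula (8) is explicit. Put $\vartheta=\theta$ if $g>0$, and $\vartheta=1-\theta$ if $g<0$. One comonotone coupling maximizes all covariances at once, so
$$\kappa=\frac1{2H}\iint|gg'|\,\big(\min\{\vartheta,\vartheta'\}-\vartheta\vartheta'\big)\,d\Lambda\,d\Lambda .$$

### 3.3. Exact stress distributions

Call a hyperplane of $\mathcal H$ *active* if its normal $a$ satisfies $T^\top a\ne0$ with positive probability. Define the open set of *skipped levels*
$$S=\bigcup\big\{(\Phi^-(z),\Phi^+(z)):\ z\in\Sigma\text{ lies on an active hyperplane}\big\}.$$

**Theorem 3.5.** Assume (A1)–(A3). Suppose that

(a) $\eta_0\notin\operatorname{cl}S$, or

(b) the recourse is pure integer and $\eta_0\notin S$.

Then $G(\rho)=0$ for all sufficiently small $\rho>0$. For each such $\rho$ there is $\nu\in\mathcal N$ for which the risk-neutral problem under $(1-\rho)\mu+\rho\nu$ has the value $\varphi(\rho)$ and is solved by the mean–CVaR solution.

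*Proof.* Let $(\eta_\rho,x_\rho)$ minimize $f(\cdot,\cdot;\rho)$. The compactness step above shows that $(\eta_\rho,x_\rho)\to(\eta_0,x_0)$.

For small $\rho$, the Hessian of $f(\eta_\rho,\cdot;\rho)$ is at least $H/2$ on a fixed ball around $x_0$. Outside that ball, $Q-Q(x_0)$ is bounded away from zero on $K$. Hence there is $c_1>0$, independent of small $\rho$, such that
$$f(\eta_\rho,x;\rho)\ge\varphi(\rho)+c_1|x-x_\rho|^2\qquad(x\in K). \tag{10}$$

Put $z=h-Tx_\rho$ and $\bar z=h-Tx$. Since $\eta_\rho$ is an $\alpha$-quantile of $\Phi(z)$, there is a function $w:\mathbb R^s\to[0,1]$ with
$$w=1\text{ on }\{\Phi>\eta_\rho\},\qquad w=0\text{ on }\{\Phi<\eta_\rho\},\qquad\mathrm E_\mu w(z)=1-\alpha .$$
Let $\nu\in\mathcal N$ have $\mu$-density $w(z)/(1-\alpha)$. A direct calculation gives
$$\mathrm E_{(1-\rho)\mu+\rho\nu}Z(x)=f(\eta_\rho,x;\rho)-\frac{\rho}{1-\alpha}\,\mathrm E_\mu\Delta,$$
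where
$$\Delta=(1-w(z))\,[\Phi(\bar z)-\eta_\rho]^++w(z)\,[\eta_\rho-\Phi(\bar z)]^+ .$$
We have $\Delta=0$ for $x=x_\rho$. By (10), it therefore suffices to choose $w$ so that
$$\mathrm E_\mu\Delta\le Cr^2,\qquad r=M|x-x_\rho|, \tag{11}$$
with $C$ independent of small $\rho$. As $\mathrm E_\mu\Delta$ is bounded, only small $r$ matters.

If $\Delta>0$, then $\eta_\rho$ lies in the closed interval between $\Phi(z)$ and $\Phi(\bar z)$. Always $\Delta\le|\Phi(\bar z)-\Phi(z)|$. Consequently, the event $z\in N_2(r)$ contributes $O(r^2)$.

Suppose next that $z\notin N_1(r)$ and $\Delta>0$. Then $z\in N_0(\eta_\rho,r)$ and $\Delta\le Lr$, so this event also contributes $O(r^2)$.

There remains the event that $B(z,r)$ meets exactly one hyperplane. It has probability $O(r)$, so we need only show that $\Delta=O(r)$ on it. Almost surely, neither $z$ nor $\bar z$ lies on the hyperplane. If they lie on the same side, then $\Delta\le Lr$. If they lie on opposite sides, the hyperplane is almost surely active. Let $z'\in\Sigma$ be the projection of $z$ onto it. Then $\Phi(z)$ and $\Phi(\bar z)$ are within $2Lr$ of the two one-sided limits at $z'$.

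In case (a), take any $w$ as above. Choose $\varepsilon>0$ such that $S$ misses $(\eta_0-2\varepsilon,\eta_0+2\varepsilon)$. Let $|\eta_\rho-\eta_0|<\varepsilon$ and $2Lr<\varepsilon$. If $\Delta>0$, then $[\Phi^-(z'),\Phi^+(z')]$ is within $2Lr$ of $\eta_\rho$. By the choice of $\varepsilon$, this forces $\Phi^-(z')=\Phi^+(z')$. Hence $\Delta\le4Lr$, and (11) follows.

In case (b), the values of $\Phi$ form a locally finite set, because $q\ge0$. Uniqueness of the quantile therefore gives
$$\mu\{\Phi(h-Tx)<\eta_0\}<\alpha<\mu\{\Phi(h-Tx)\le\eta_0\}$$
at $x=x_0$. By (A2), these inequalities hold with a uniform margin for $x$ near $x_0$. So $\eta_\rho=\eta_0$ for small $\rho$. Fix $\varepsilon>0$ so small that the probability of $N_1(\varepsilon)$ is less than this margin.

We now specify $w$ on $\{\Phi=\eta_0\}$. For $z\in N_1(\varepsilon)$, let $z'$ be its projection onto the nearest hyperplane. For almost every $z$, the point $z'$ is unique and belongs to $\Sigma$, and one of the two limits at $z'$ equals $\eta_0$. Set $w(z)=1$ if the other limit exceeds $\eta_0$, and $w(z)=0$ if it is smaller. On the rest of $\{\Phi=\eta_0\}$, let $w$ be constant. By the choice of $\varepsilon$, this constant can be chosen in $[0,1]$ so that $\mathrm E_\mu w(z)=1-\alpha$.

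Let $r<\varepsilon$ and return to the case of opposite sides. Now $\Phi(z)$ and $\Phi(\bar z)$ are exactly the two limits at $z'$. If $\Phi(\bar z)>\eta_0$, then $\Phi(z)\ge\eta_0$, since $\eta_0\notin S$. By construction $w(z)=1$. Likewise, $\Phi(\bar z)<\eta_0$ implies $w(z)=0$. Thus $\Delta=0$, and (11) follows again. □

**Corollary 3.6.** Assume (A1)–(A3), and let $p(h|T)>0$ everywhere.

(i) If $\eta_0\in S$, then $G(\rho)=\kappa\rho^2+o(\rho^2)$ with $\kappa>0$.

(ii) If $\eta_0\notin\operatorname{cl}S$, then $G(\rho)=0$ for all small $\rho$.

(iii) For pure integer recourse, $G(\rho)=0$ for all small $\rho$ if and only if $\eta_0\notin S$.

*Proof.* The one-sided limits are continuous on $\Sigma$. If $\eta_0\in S$, the inequalities $\Phi^-<\eta_0<\Phi^+$ therefore hold on a subset of an active hyperplane with positive $\sigma$-measure. Positivity of the density gives $\Lambda\neq0$. Now apply Theorems 3.3 and 3.5. □

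**Remark 3.7.** For positive densities, one case remains open: $q'\ne0$ and $\eta_0$ on the boundary of $S$. There $\Lambda=0$, so Theorem 3.3 gives $G(\rho)=o(\rho^2)$. We do not decide whether the gap vanishes.

### 3.4. Examples

**Example 3.8 (simple integer recourse).** Let $\Phi(z)=\sum_jq_j\lceil z_j\rceil^+$. Assume (A2), (A3) and a positive density, and let every row of $T$ be nonzero with positive probability.

If all $q_j$ are equal, no value of $\Phi$ is skipped. Small risk aversion is then exactly a stress test. If there are two products with $q=(1,2)$, every positive integer $\eta$ is skipped by a jump from $\eta-1$ to $\eta+1$. The gap is then of exact order $\rho^2$ whenever $\eta_0>0$.

**Example 3.9 (the constant encodes the partition problem).** Let
$$\Phi(z)=\lceil z_0\rceil^++2\sum_{j=1}^k\lceil z_j\rceil^+,$$
and let $h$ be standard normal. The matrix $T$ is deterministic and its row $0$ is zero. Its other rows $t_1,\dots,t_k$ are distinct and nonzero, and they form a matrix $T_1$ of rank $n$.

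Put $\chi(y)=\mathrm E_\mu\lceil h_1-y\rceil^+$. If $\phi$ is the standard normal density, then $\chi''(0)=\sum_{i\ge0}i\phi(i)>0$. Take $c=-2\chi'(0)\sum_jt_j$, and let $K$ be a small ball around $0$. Choose $\alpha\ge1/2$ outside the countable set for which the quantile of $\Phi(h)$ is not unique. Then (A3) holds with
$$x_0=0,\qquad \eta_0\ge1,\qquad H=2\chi''(0)\,T_1^\top T_1 .$$
The quantile is constant near $x_0$. Hence, for small $K$ and $\rho$, the mean–CVaR objective is smooth and strongly convex.

By symmetry, $\Lambda$ gives the same mass $\lambda>0$ to each point $(-2t_j/(1-\alpha),\,1/2)$, and $\lambda$ depends only on $k$ and $\alpha$. Let $\Pi$ be the orthogonal projection onto the range of $T_1$. Formula (8) gives
$$\kappa=\frac{\lambda^2}{4(1-\alpha)^2\chi''(0)}\ \max_{\epsilon\in\{-1,1\}^k}|\Pi\epsilon|^2 .$$
The maximum in (8) is attained by choosing a best sign vector or its negative with equal probabilities.

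Let the range of $T_1$ be the orthogonal complement of a positive integer vector $v$. Then the last maximum equals $k-\min_\epsilon(v^\top\epsilon)^2/|v|^2$. It equals $k$ exactly when the entries of $v$ can be split into two sets with equal sums. Thus evaluating $\kappa$ exactly, in units of the displayed prefactor, is NP-hard when $k$ is part of the input. Compare the hardness of general barycenters in [2].

**Example 3.10 (random technology and a sphere of decisions).** Let $n=3$, $c=0$ and $\Phi(z)=\lceil z_1\rceil^++[z_2]^+$. The first row $t$ of $T$ is uniform on the unit sphere, and the second row is zero. Let $t,h_1,h_2$ be independent.

The smooth density $p_1$ of $h_1$ is supported in $(-\frac12,\frac12)$, with $p_1(0)>0$ and $d:=-p_1'(0)>0$. The smooth, compactly supported density of $h_2$ equals a constant $\bar p>0$ on $[1,2]$. Take $\alpha=\mu\{\Phi(h)\le2\}$, and let $K$ be a small ball around $0$. Then (A3) holds with $x_0=0$, $\eta_0=2$ and $H=(d/3)I$.

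The crossing jumps lie on $\{z_1=0,\ 1<z_2<2\}$. There $\theta=2-z_2$ is uniform and $g=-t/(1-\alpha)$. Put $\lambda=p_1(0)\bar p/(1-\alpha)$. By (4), $\int_0^1D_\theta(Y)\,d\theta$ is the largest covariance of $Y$ with a variable $v$ uniform on $[0,1]$. The objective in (7) is therefore the average over $t$ of
$$\lambda\max_v\mathrm E\big[(v-\tfrac12)\,t^\top U\big]-\tfrac d2\,\mathrm E(t^\top U)^2\ \le\ \frac{\lambda^2}{24d}.$$
Equality holds exactly when $t^\top U$ is uniform on $[-\lambda/(2d),\lambda/(2d)]$.

By Archimedes' theorem, the uniform law on the sphere of radius $\lambda/(2d)$ has these marginals. By the Cramér–Wold theorem, it is the only such law. Thus $\kappa=\lambda^2/(24d)$, and the rescaled optimal mixtures converge to the uniform law on this sphere. In the limit, no unit takes the mean–CVaR decision, which lies at the centre. Spherical minimizers of related attraction–repulsion energies are known, see [11].
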